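# On Learning the Best Feasible Policy When Its One-Step Deviations Have Linear Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for log-linear policy optimization usually assume that policies can be evaluated at every state, or they pay a distribution mismatch or concentrability coefficient. We give a condition under which neither is needed. Let $\Pi$ be any finite policy class in a discounted MDP with horizon $H=1/(1-\gamma)$, and let $\widehat\pi$ be its best member. Suppose that, for each $\pi\in\Pi$, the action values of following $\pi$ for one step and $\widehat\pi$ afterwards are linear in $d$ known features, up to a known uniform error $b$. We give an online algorithm whose expected regret against $\widehat\pi$ over $T$ episodes is
$$\tilde O\big(dH^{3/2}\sqrt{(d+\log|\Pi|)\,T}+dHb\,T\big).$$
Bounded log-linear classes are covered by discretization. The class need not contain an optimal policy or be closed under improvement, and $Q^*$ need not be linear. The algorithm is not a gradient method and is not computationally efficient.

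We also prove two lower bounds, both valid with a generative model. The factor $dH$ multiplying $b$ is optimal up to logarithms for learners that use polynomially many samples. The one-step deviations also cannot be dropped: when actor and critic use different features, $2^{\Omega(d)}$ samples can be necessary even though every stationary log-linear policy has action values arbitrarily close to linear.

## 1 Motivation

Policy optimization starts by fixing a class of feasible policies, such as the log-linear policies over some features. The class rarely contains an optimal policy, so the natural goal is its best member. A linear critic is the simplest tool for comparing the members.

Aghaei et al. study this setting through projected policy gradient (PG) and natural policy gradient (NPG) methods, with two aims. The first is convergence to the best feasible policy. The second is an error floor that is not multiplied by a distribution mismatch or concentrability coefficient, since these can be exponentially large. Their NPG bound has such a floor, but it needs accurate action values at all states. It is also informative only if projecting the improved policy back onto the class loses little value.

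We ask whether both aims can be met from trajectories alone, for a class that is not closed under improvement. Existing exploration methods for linear critics do not settle this. They require linear values for all policies, or closure of the linear functions under Bellman operators.

We show that it is enough for the critic to represent one backup of one unknown function, $Q^{\widehat\pi}$, under each feasible policy (Theorem 4.3). The error in this assumption is amplified by $\tilde\Theta(dH)$, and representing only the values of the feasible policies themselves is not enough (Theorem 4.6). The same algorithm also learns discounted MDPs in which all stationary policies have exactly linear values, without assuming layers (Theorem 4.5).

## 2 Problem Formulation

Consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, transition kernel $\mathcal P$, discount $\gamma$, and rewards in $[0,1]$ with mean $r(s,a)$. The initial state $s_0$ is fixed; a random one can be modeled with one extra step and one extra feature. Put $H=1/(1-\gamma)$ and $J(\pi)=V^\pi(s_0)$. For a function $f$ of state-action pairs, write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and
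$$(\mathcal T^\pi f)(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal P(s,a)}f(s',\pi).$$

**Actor.** The learner is given a class $\Pi$ of stationary policies. The main example is the log-linear class $\pi_\theta(a|s)\propto\exp\langle\theta,\psi(s,a)\rangle$, where $\psi(s,a)\in\mathbb R^p$ has norm at most one.

**Critic.** The learner also knows features $\phi(s,a)\in\mathbb R^d$, the rows of a matrix $\Phi$ of rank $d$. They may differ from $\psi$. We call $f$ *linear* if $f=\Phi w$ for some $w$, and we set $\operatorname{dist}(f)=\min_w\|f-\Phi w\|_\infty$.

By Kiefer and Wolfowitz [1960], some distribution on state-action pairs has a second-moment matrix $\Sigma$ with $\phi^\top\Sigma^{-1}\phi\le d$ for every feature vector. Replacing $\phi$ by $(d\Sigma)^{-1/2}\phi$, we may assume that
$$\|\phi(s,a)\|_2\le1,\qquad \|w\|_2\le\sqrt d\,\|\Phi w\|_\infty\quad\text{for all }w. \tag{1}$$

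**Access.** An *online* learner runs $T$ episodes from $s_0$, choosing a policy $\pi^{(t)}$ for episode $t$. Our episodes have length $\ell=\lceil H\log(2HT)\rceil$. The regret against a policy $\widehat\pi$ is
$$\operatorname{Reg}(\widehat\pi)=\mathbb E\sum_{t=1}^T\big[J(\widehat\pi)-J(\pi^{(t)})\big].$$
A learner with a *generative model* may instead sample a transition from any state-action pair.

**Definition 2.1.** The *deviation bias* of $\widehat\pi\in\Pi$ is $\ \sup_{\pi\in\Pi}\operatorname{dist}\big(\mathcal T^\pi Q^{\widehat\pi}\big)$.

The choice $\pi=\widehat\pi$ shows that this is at least $\operatorname{dist}(Q^{\widehat\pi})$. It measures an error of the critic, so it differs from the projection bias of Aghaei et al., which measures value lost by the actor.

Theorem 4.3 also holds for undiscounted MDPs with $H$ stages, with the same proof: set $\gamma=1$, $\ell=H$, and $\phi=0$ after the last stage. The deviation bias is small in the following settings.

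- **Stagewise classes.** Suppose that the MDP has $H$ stages, each with its own block of features, and that $\Pi=\Pi_1\times\dots\times\Pi_H$. On stage $h$, the function $\mathcal T^\pi Q^{\widehat\pi}$ equals $Q^{\pi'}$, where $\pi'\in\Pi$ follows $\pi$ at stage $h+1$ and $\widehat\pi$ elsewhere. So the deviation bias is at most $\sup_{\pi\in\Pi}\operatorname{dist}(Q^\pi)$.
- **Closed critics.** If $\mathcal T^\pi$ preserves linear functions for each $\pi\in\Pi$, the deviation bias is zero. This is Bellman restricted closedness [Zanette et al., 2021]. It holds in linear MDPs, and for perturbed greedy policies under linear Bellman completeness [Golowich and Moitra, 2024].

The notation $\tilde O$ hides powers of $\log(dHT)$. For log-linear classes it also hides logarithms of the parameter radius and of $\log|\mathcal A|$.

## 3 Related Work

Table 1: Guarantees with linear function approximation. Here $d_0$ is the number of features per stage.

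| Work | Assumption | Access | Result |
|---|---|---|---|
| Aghaei et al. | projection loses little value | values at all states | linear rate for NPG |
| Zanette et al. [2020] | low inherent Bellman error | online | $\sqrt T$ regret, plus a bias term |
| Weisz et al. [2023] | all policies have linear values; layered | online | $\tilde O(d_0^7H^{11}/\epsilon^2)$ steps |
| Karimi and Tan [2025] | policies in $\Pi$ have linear values | generative | computational hardness |
| Theorem 4.3 | deviation bias at most $b$ | online | $\sqrt T$ regret against $\widehat\pi$, floor $\tilde O(dHb)$ |
| Theorem 4.6 | stationary log-linear policies have nearly linear values | generative | $2^{\Omega(d)}$ samples needed |

The NPG bounds of Agarwal et al. [2021] and Yuan et al. [2023] contain distribution shift coefficients. Lin et al. [2026] avoid them for a log-linear actor by exploring in a linear MDP. Without value-function assumptions, competing with the best policy in a class can take exponentially many samples [Jia et al., 2023].

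The closest work is Weisz et al. [2023]. They alternate optimistic planning with a consistency check that shrinks an ellipsoid of possible critic weights, and we borrow this plan. Their analysis skips states at which actions barely matter, and it uses the linear values of specially constructed policies that need not be feasible. Mhammedi [2025] gives an oracle-efficient algorithm under the same assumption and raises the case without layers as an open problem. Our check uses only feasible policies and skips no states.

Karimi and Tan [2025] introduce *partial* $q^\pi$-realizability, in which only the policies in $\Pi$ have linear values, and prove that it is computationally hard. Our results address its sample complexity, which is polynomial for stagewise classes and exponential in general. Their NP-hard instances use a stagewise class, so polynomial running time cannot be expected in Theorem 4.3.

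Elimination by average Bellman error is due to Jiang et al. [2017], and Dong et al. [2020] obtain $\sqrt T$ regret by running a hypothesis until it is refuted. Both assume low Bellman rank, which we do not. Our lower bound adapts the construction of Weisz et al. [2021] for linear $Q^*$; see also Wang et al. [2021]. The added ingredient is a gate that makes the values of all log-linear policies nearly linear. When all policies have nearly linear values, a generative model permits amplification of order $\sqrt d$ in the dimension [Lattimore et al., 2020]. Under Definition 2.1 the correct order is $d$.

## 4 Main Results

### 4.1 Algorithm

Let $\pi_0$ be the uniform policy. From an episode $(s_t,a_t,r_t)_t$, compute
$$R=\sum_{t<\ell}\gamma^tr_t,\qquad X=\sum_{t<\ell}\gamma^t\phi(s_t,a_t),\qquad Y^\pi=\sum_{t<\ell}\gamma^{t+1}\phi(s_{t+1},\pi).$$
The vector $Y^\pi$ can be computed for every $\pi$, whichever policy produced the episode. Let $Z=(R,X,Y^{\pi_0})\in\mathbb R^D$, where $D=2d+1$. Its last block is needed only for Theorem 4.5(b).

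Given a bias bound $b$ and a range parameter $\kappa\ge1$, set
$$\Lambda=8H^2\sqrt{dT},\qquad N_0=\big\lceil D\log_2(1+4T^2\Lambda^4)\big\rceil,\qquad N=2N_0+1,$$
$$\beta=2\kappa\sqrt{H\big(N\log(2T)+\log(T|\Pi|)\big)},\qquad \omega(n)=\Big(\frac{2\beta}{\sqrt n}+4\sqrt N\,Hb\Big)^{-1}.$$

The algorithm runs in epochs. Epoch $i$ plays a policy $\pi_i$ for $n_i$ episodes. A subscript $i$ on $R,X,Y^\pi,Z$ denotes the average over that epoch, and $\omega_i=\omega(n_i)$.

A pair $(\pi,w)$ with $\pi\in\Pi$ and $\|\Phi w\|_\infty\le2H$ is *consistent* at epoch $k$ if
$$\sum_{i<k}\omega_i^2\big(R_i+\langle w,Y_i^\pi-X_i\rangle\big)^2\le1, \tag{2}$$
$$\min_{\|\zeta\|_2\le\Lambda}\ \sum_{i<k}\omega_i^2\big(\langle w,Y_i^{\pi_j}\rangle-\langle\zeta,Z_i\rangle\big)^2\le1\quad\text{for every }1\le j<k. \tag{3}$$
Condition (2) is the Bellman equation of $\pi$, averaged over each past epoch. Condition (3) asks that the backup of the same $w$ under every earlier policy also look linear.

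**Algorithm 1** Optimistic Policy Selection with Deviation Checks

> **Input:** $\Pi,\Phi,T,b,\kappa$.
>
> **for** $k=1,2,\dots$ until $T$ episodes are used **do**
>
> &emsp;*Selection:* choose a consistent $(\pi_k,w_k)$ maximizing $\langle w,\phi(s_0,\pi)\rangle$. If none exists, play any policy of $\Pi$ in all remaining episodes.
>
> &emsp;*Evaluation:* run $\pi_k$, recording the deficit $\delta=\langle w_k,X-Y^{\pi_k}\rangle-R$ of each episode. End the epoch at the first $n$ for which the average of its $n$ deficits is at least $3\sqrt N/\omega(n)$.
>
> **end for**

### 4.2 Convergence Rates

#### 4.2.1 The Number of Epochs

The average Bellman errors of wrong candidates need not form a low-rank matrix, so the usual elimination argument fails. We use two potentials instead. Each completed epoch either reveals a new direction of $Z$, or yields a new linear constraint on all later critics.

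**Lemma 4.1.** *Let $n\le T$. For indices in $[n]$, let $z_i,\zeta_{kj}\in\mathbb R^D$ and $w_k,y_{ij}\in\mathbb R^d$ have norm at most $\Lambda$, and put*
$$e_{kj}(i)=\langle w_k,y_{ij}\rangle-\langle\zeta_{kj},z_i\rangle.$$
*Suppose that $\sum_{i<k}e_{kj}(i)^2\le1$ whenever $j\le k$, and that $|e_{kk}(k)|\ge3\sqrt N$ for all $k$. Then $n<N$.*

*Proof.* In a sequence of vectors, call $v_k$ *new* if $v_k^\top A_k^{-1}v_k>1$, where $A_k=\Lambda^{-2}I+\sum_{i<k}v_iv_i^\top$. A new vector more than doubles the determinant. Suppose the sequence has at most $T$ vectors, of dimension at most $D$ and norm at most $2\Lambda\sqrt T$. Then the determinant grows in total by a factor of at most $(1+4T^2\Lambda^4)^D$, so at most $N_0$ vectors are new.

Let $I$ be the set of indices $k$ for which $z_k$ is not new in $z_1,\dots,z_n$. It suffices to show that $|I|\le N_0$.

Fix $k\in I$. With $A_k$ formed from the $z_i$, put $c_{ki}=z_i^\top A_k^{-1}z_k$ and $\eta_k=\Lambda^{-2}A_k^{-1}z_k$. Then
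$$z_k=\sum_{i<k}c_{ki}z_i+\eta_k,\qquad \sum_{i<k}c_{ki}^2+\Lambda^2\|\eta_k\|_2^2=z_k^\top A_k^{-1}z_k\le1.$$
Define $x_k=y_{kk}-\sum_{i<k}c_{ki}y_{ik}$, which has norm at most $2\Lambda\sqrt T$. For every $m\ge k$,
$$\langle w_m,x_k\rangle=e_{mk}(k)-\sum_{i<k}c_{ki}\,e_{mk}(i)+\langle\zeta_{mk},\eta_k\rangle.$$
The last term has absolute value at most one. By Cauchy–Schwarz,
$$|\langle w_k,x_k\rangle|\ge3\sqrt N-2,\qquad |\langle w_m,x_k\rangle|\le\sqrt2+1\quad\text{for }m>k. \tag{4}$$

Suppose that $|I|>N_0$, and let $m$ be any of the first $N_0+1$ elements of $I$. Put $B_m=\Lambda^{-2}I+\sum_{k\in I,\,k<m}x_kx_k^\top$. By (4), $w_m^\top B_mw_m\le1+6N_0\le3N$. Since $N\ge3$,
$$x_m^\top B_m^{-1}x_m\ \ge\ \frac{\langle w_m,x_m\rangle^2}{w_m^\top B_mw_m}\ \ge\ \frac{(3\sqrt N-2)^2}{3N}\ >\ 1.$$
So $N_0+1$ vectors of the sequence $(x_k)_{k\in I}$ are new, a contradiction. □

Apply the lemma to the epochs that end by the stopping rule. Take $z_i=\omega_iZ_i$, $y_{ij}=\omega_iY_i^{\pi_j}$ and $\zeta_{kk}=(-1,w_k,0)$. For $j<k$, let $\zeta_{kj}$ attain the minimum in (3) for $w_k$.

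The norm bounds follow from (1) and $\omega_i\le\sqrt T$. Conditions (2) and (3) bound the sums of squares, and the stopping rule gives $e_{kk}(k)\le-3\sqrt N$. Hence **Algorithm 1 always starts at most $N=\tilde O(d)$ epochs.**

#### 4.2.2 Convergence to the Best Feasible Policy

For a transition $(s,a,r,s')$, let $z=(r,\phi(s,a),\gamma\phi(s',\pi_0))$. Thus $Z$ is the discounted sum of $z$ over an episode. The next lemma isolates what the analysis needs from the MDP.

**Lemma 4.2.** *Let $\Pi$ be finite, $\widehat\pi\in\Pi$, and $\|\Phi\widehat w-Q^{\widehat\pi}\|_\infty\le b\le H$. Suppose that each $\pi\in\Pi$ has a vector $\zeta_\pi$ of norm at most $\Lambda$ such that*
$$\xi_\pi=\gamma\langle\widehat w,\phi(s',\pi)\rangle-\langle\zeta_\pi,z\rangle$$
*satisfies $|\xi_\pi|\le\kappa$ and $|\mathbb E[\xi_\pi\mid s,a]|\le2b$ for all $(s,a)$. Suppose also that $\zeta_{\widehat\pi}=(-1,\widehat w,0)$. Then Algorithm 1 satisfies*
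$$\operatorname{Reg}(\widehat\pi)\le6N\beta\sqrt T+13NHbT+6NH^2.$$

*Proof.* **The pair $(\widehat\pi,\widehat w)$ stays consistent.** Fix $\pi\in\Pi$. In any episode, $\langle\widehat w,Y^\pi\rangle-\langle\zeta_\pi,Z\rangle$ is the discounted sum of $\xi_\pi$ over the transitions. Split it into the discounted sum of the conditional means and a martingale noise term. The first part has absolute value at most $2Hb$. By Hoeffding's lemma, the noise is sub-Gaussian with variance proxy $\sigma^2=\kappa^2H$.

Imagine that $T$ episodes are generated in advance whenever an epoch starts. Let $S_i(n)$ be the total noise in the first $n$ episodes of epoch $i$. Put $G_i=\max_{n\le T}S_i(n)^2/n$, with $G_i=0$ if epoch $i$ never starts. Conditionally on the earlier epochs,
$$\mathbb E\exp\frac{G_i}{4\sigma^2}\le\sum_{n\le T}\mathbb E\exp\frac{S_i(n)^2}{4n\sigma^2}\le\sqrt2\,T.$$
Therefore $\mathbb E\exp\big(\sum_{i\le N}G_i/(4\sigma^2)\big)\le(2T)^N$. By Markov's inequality and a union bound, with probability at least $1-1/T$ we have $\sum_{i\le N}G_i\le\beta^2$ for all $\pi\in\Pi$.

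Now $\omega_i\le\sqrt{n_i}/(2\beta)$ and $2Hb\,\omega_i\le1/(2\sqrt N)$. On this event, the triangle inequality gives, for all $k$ and $\pi$,
$$\Big(\sum_{i<k}\omega_i^2\big(\langle\widehat w,Y_i^\pi\rangle-\langle\zeta_\pi,Z_i\rangle\big)^2\Big)^{1/2}\le\frac12+\frac12.$$
Taking $\pi=\widehat\pi$ gives (2), and taking $\pi=\pi_j$ gives (3). Also $\|\Phi\widehat w\|_\infty\le2H$.

**Deficits bound the regret.** Let $E_t$ be the event that $(\widehat\pi,\widehat w)$ was consistent at every selection made before episode $t$. It is determined by the past, and $\mathbb P(E_t)\ge1-1/T$.

In an episode of $\pi_k$, telescoping gives
$$\mathbb E(X-Y^{\pi_k})=\phi(s_0,\pi_k)-\gamma^\ell\,\mathbb E\phi(s_\ell,\pi_k).$$
Moreover $\mathbb ER\le J(\pi_k)$ and $2H\gamma^\ell\le1/T$. On $E_t$, the selection rule gives $\langle w_k,\phi(s_0,\pi_k)\rangle\ge J(\widehat\pi)-b$. Hence the deficit $\delta_t$ of episode $t$ satisfies
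$$\mathbb E[\delta_t\mid\text{past}]\ge J(\widehat\pi)-J(\pi^{(t)})-b-1/T.$$
Outside $E_t$, an episode costs at most $H$. So
$$\operatorname{Reg}(\widehat\pi)\le\mathbb E\sum_t\mathbf 1_{E_t}\delta_t+bT+1+H. \tag{5}$$

**The deficits are small.** Consider an epoch with $n$ episodes. Its first $n-1$ episodes did not trigger the stopping rule, and its last deficit is at most $4H^2$. Its deficits therefore sum to at most
$$3\sqrt N\big(2\beta\sqrt n+4n\sqrt N\,Hb\big)+4H^2.$$
The indicator $\mathbf 1_{E_t}$ is constant within an epoch. There are at most $N$ epochs, so $\sum_k\sqrt{n_k}\le\sqrt{NT}$. Substituting into (5) proves the lemma. □

**Theorem 4.3** (Best feasible policy). *Let $\Pi$ be finite, and run Algorithm 1 with $\kappa=5H$. For every $\widehat\pi\in\Pi$ whose deviation bias is at most the input $b$,*
$$\operatorname{Reg}(\widehat\pi)=\tilde O\Big(dH^{3/2}\sqrt{(d+\log|\Pi|)\,T}+dHb\,T\Big).$$
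*The algorithm plays only members of $\Pi$ and changes its policy $\tilde O(d)$ times.*

*Proof.* The regret is at most $HT$, so we may assume that $b\le H$ and $T\ge H$.

Choose $w_\pi$ with $\|\Phi w_\pi-\mathcal T^\pi Q^{\widehat\pi}\|_\infty\le b$. Set $\widehat w=w_{\widehat\pi}$ and $\zeta_\pi=(-1,w_\pi,0)$. Then $\|\Phi w_\pi\|_\infty\le2H$, so $\|\zeta_\pi\|_2\le\Lambda$ by (1). Also
$$\xi_\pi=r+\gamma\langle\widehat w,\phi(s',\pi)\rangle-\langle w_\pi,\phi(s,a)\rangle$$
has absolute value at most $5H$. Its conditional mean is $\mathcal T^\pi\Phi\widehat w-\Phi w_\pi$, whose entries have absolute value at most $\gamma b+b$. So Lemma 4.2 applies. Its term $6NH^2$ is absorbed because $T\ge H$. □

**Corollary 4.4** (Log-linear actor). *Let $\Pi=\{\pi_\theta:\|\theta\|_2\le B\}$, with $p$ actor features. Algorithm 1, run on a finite net of $\Pi$ with bias input $b+1/T$, attains the bound of Theorem 4.3 with $p$ in place of $\log|\Pi|$, against every $\widehat\pi\in\Pi$ of deviation bias at most $b$.*

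*Proof.* We have $\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_1\le2\|\theta-\theta'\|_2$, and hence $\|Q^{\pi_\theta}-Q^{\pi_{\theta'}}\|_\infty\le2H^2\|\theta-\theta'\|_2$. The same bound holds for $J$.

Take a $1/(2H^2T)$-net of the ball with at most $(1+4BH^2T)^p$ points. Moving $\widehat\pi$ to the nearest point changes its value by at most $1/T$. Since $\mathcal T^\pi$ is a contraction, it raises the deviation bias by at most $1/T$. □

If the learner returns the policy of a uniformly random episode, its expected suboptimality is at most $\epsilon+\tilde O(dHb)$ after $\tilde O\big(d^2(d+p)H^3/\epsilon^2\big)$ episodes.

#### 4.2.3 Convergence to an Optimal Policy

**Theorem 4.5.** *Let $\psi=\phi$, and let $\pi^*$ be an optimal policy. Algorithm 1, run on a suitable net of log-linear policies, has the following guarantees.*

*(a) If $Q^*$ is linear and $\mathcal T^{\pi_\theta}Q^*$ is linear for every $\theta$, then $\operatorname{Reg}(\pi^*)=\tilde O(d^{3/2}H^{3/2}\sqrt T)$.*

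*(b) If $Q^\pi$ is linear for every stationary policy $\pi$ of a discounted MDP, then $\operatorname{Reg}(\pi^*)=\tilde O(d^{3/2}H^{5/2}\sqrt T)$.*

The proof is in Appendix A.

Part (a) needs closure under backups only at $Q^*$. It also holds for MDPs with $H$ stages, where it covers the exactly realizable case of Weisz et al. [2023]. With $d=d_0H$, it needs $\tilde O(d_0^3H^7/\epsilon^2)$ steps for expected suboptimality $\epsilon$, compared with their high-probability bound of $\tilde O(d_0^7H^{11}/\epsilon^2)$.

Part (b) answers the statistical side of the question of Mhammedi [2025] for discounted MDPs with exact realizability.

### 4.3 Lower Bounds

**Theorem 4.6.** *Let $\gamma\in[3/4,1)$, and let $L\ge20$, $d\ge70L$ and $M\ge1$ be integers. There are $2^L$ MDPs with common rewards, common actor and critic features of dimension at most $d$, and a common class $\Pi$ of $2^L$ log-linear policies, with the following properties.*

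*(a) In each MDP, $\operatorname{dist}(Q^{\pi_\theta})\le1/M$ for every $\theta$.*

*(b) In each MDP, the best policy $\widehat\pi$ in $\Pi$ has deviation bias at most $20L/d$.*

*(c) Suppose that a learner makes at most $(3/2)^L/100$ queries to a generative model and returns any stationary policy $\pi$. Then, in one of the MDPs,*
$$J(\widehat\pi)-\mathbb EJ(\pi)\ge\tfrac14\max\{1,\ H/(L+2)\}.$$

The proof is in Appendix B. There are two consequences.

**The deviations are needed.** Take $\gamma=3/4$ and $L=\lfloor d/70\rfloor$. By (a) and (c), constant accuracy requires $2^{\Omega(d)}$ queries, however small the error $1/M$ is. For stagewise classes, the same assumption on the feasible policies' own values suffices, by Section 2 and Theorem 4.3.

**The factor $dH$ is optimal up to logarithms.** Take $L=\lceil\log^2(dH)\rceil$, for $d\ge70L$, and put $b=20L/d$. By (b) and (c), a learner making $\operatorname{poly}(d,H,\log|\Pi|)$ queries loses at least $dHb/(100L^2)$ once $d$ is large.

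## 5 Conclusion and Future Work

The best feasible policy can be learned from trajectories, with no mismatch or concentrability coefficient, when a linear critic represents its one-step deviations. The critic's error is amplified by $\tilde\Theta(dH)$, and a generative model does not reduce this factor.

We do not know whether the $\sqrt T$ term has the best dependence on $d$, $H$ and $\log|\Pi|$. In addition, Theorem 4.6 uses different actor and critic features. When $\psi=\phi$ and only the stationary log-linear policies are assumed to have linear values, our results do not decide whether online learning is possible with polynomially many episodes.

## References

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

M. Aghaei, A. de Andrade, Q. Lin, and S. Vaswani. On the convergence rates of log-linear policy gradient methods. Manuscript.

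K. Dong, J. Peng, Y. Wang, and Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. In *COLT*, 2020.

N. Golowich and A. Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. arXiv:2406.11686, 2024.

Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? In *NeurIPS*, 2023.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In *ICML*, 2017.

S. Karimi and X. Tan. Computational hardness of reinforcement learning with partial $q^\pi$-realizability. arXiv:2510.21888, 2025.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

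M. Q. Lin, R. Asad, K. Tan, H. Ishfaq, C. Szepesvári, and S. Vaswani. Optimistic actor-critic with parametric policies for linear Markov decision processes. arXiv:2603.28595, 2026.

Z. Mhammedi. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. In *COLT*, 2025.

Y. Wang, R. Wang, and S. M. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. In *NeurIPS*, 2021.

G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *ALT*, 2021.

G. Weisz, A. György, and C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. In *NeurIPS*, 2023.

R. Yuan, S. S. Du, R. M. Gower, A. Lazaric, and L. Xiao. Linear convergence of natural policy gradient methods with log-linear policies. In *ICLR*, 2023.

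A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. In *ICML*, 2020.

A. Zanette, M. J. Wainwright, and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. In *NeurIPS*, 2021.

## A Proof of Theorem 4.5

In both cases $Q^*=\Phi w^*$, with $\|w^*\|_2\le H\sqrt d$ by (1). We may assume that $|\mathcal A|\ge2$ and $T\ge2$. Put $\tau=HT\log|\mathcal A|$.

The softmax policy with parameter $\tau w^*$ satisfies
$$V^*(s)-Q^*(s,\pi_{\tau w^*})\le\frac{\log|\mathcal A|}{\tau}\quad\text{for all }s.$$
Its state and action values are therefore within $1/T$ of the optimal ones. Let $\Pi$ be the net of Corollary 4.4 with $B=\tau H\sqrt d$. Then $\log|\Pi|=\tilde O(d)$, and some $\widehat\pi\in\Pi$ has state and action values within $2/T$ of the optimal ones.

**(a)** The deviation bias of $\widehat\pi$ is at most $2/T$. Apply Theorem 4.3.

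**(b)** Here one-step deviations need not have linear values, so we verify Lemma 4.2 directly.

Write $P^\pi$ for the state transition matrix of $\pi$, and $(\mathcal Pv)(s,a)=\mathbb E_{s'\sim\mathcal P(s,a)}v(s')$. Let $\mathcal S_0$ be the set of states at which $Q^\pi(s,\cdot)$ is constant for every stationary $\pi$. These are the states of range zero in Weisz et al. [2023]. Define
$$\mathcal V=\operatorname{span}\{V^\pi-V^{\pi'}:\pi,\pi'\text{ stationary}\},\qquad \mathcal V'=\{v:(I-\gamma P^{\pi_0})v=0\text{ on }\mathcal S_0\}.$$
Since $\gamma\mathcal P(V^\pi-V^{\pi'})=Q^\pi-Q^{\pi'}$, the function $\gamma\mathcal Pv$ is linear for every $v\in\mathcal V$.

We claim that $\mathcal V=\mathcal V'$. On $\mathcal S_0$ we have $V^\pi(s)=Q^\pi(s,\pi_0)$, so $\mathcal V\subseteq\mathcal V'$. Also $\dim\mathcal V'=|\mathcal S\setminus\mathcal S_0|$.

For each $s\notin\mathcal S_0$, some difference $Q^\pi(s,a)-Q^\pi(s,a')$ is a nonzero rational function of $\pi$. The product of these finitely many functions is nonzero. So there is one policy $\bar\pi$ for which $Q^{\bar\pi}(s,\cdot)$ is nonconstant at every $s\notin\mathcal S_0$.

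Fix such a state $s$. Change $\bar\pi$ there to an action with nonzero advantage, and call the result $\pi'$. Then $V^{\pi'}\ne V^{\bar\pi}$, and $(I-\gamma P^{\bar\pi})(V^{\pi'}-V^{\bar\pi})$ vanishes outside $s$. Hence $\mathcal V$ contains column $s$ of $(I-\gamma P^{\bar\pi})^{-1}$. These $|\mathcal S\setminus\mathcal S_0|$ columns are linearly independent, which proves the claim.

Write $Q^{\widehat\pi}=\Phi\widehat w$ and set $\zeta_{\widehat\pi}=(-1,\widehat w,0)$. Then $\xi_{\widehat\pi}$ has conditional mean zero and $|\xi_{\widehat\pi}|\le H$. For $\pi\ne\widehat\pi$, let
$$f(s)=Q^{\widehat\pi}(s,\pi)-Q^{\widehat\pi}(s,\pi_0),\qquad u=(I-\gamma P^{\pi_0})^{-1}f.$$
The function $f$ vanishes on $\mathcal S_0$, so $u\in\mathcal V'=\mathcal V$. Thus $\gamma\mathcal Pu=\Phi v$ for some $v\in\mathbb R^d$. We have $\|u\|_\infty\le H^2$ and $u(s)=f(s)+\langle v,\phi(s,\pi_0)\rangle$.

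Take $\zeta_\pi=(0,v,\widehat w-v)$, whose norm is at most $3H^2\sqrt d\le\Lambda$. Then
$$\xi_\pi=\gamma f(s')+\gamma\langle v,\phi(s',\pi_0)\rangle-\langle v,\phi(s,a)\rangle=\gamma u(s')-\gamma(\mathcal Pu)(s,a).$$
This has conditional mean zero and absolute value at most $2H^2$. Lemma 4.2 with $b=0$ and $\kappa=2H^2$ gives the result. □

## B Proof of Theorem 4.6

**Vectors.** Put $m=2^L$, $d'=d-L-4$ and $\varepsilon=2\sqrt{L/d'}$. There are unit vectors $u_1,\dots,u_m\in\mathbb R^{d'}$ with $|\langle u_i,u_j\rangle|\le\varepsilon$ for $i\ne j$. Indeed, by Hoeffding's inequality, random normalized sign vectors fail with probability at most $4^Le^{-2L}<1$.

The unit vectors $f_j=(\sqrt\varepsilon,u_j)/\sqrt{1+\varepsilon}$ then satisfy
$$0\le\langle f_i,f_j\rangle\le c\quad\text{for }i\ne j,\qquad\text{where } c=2\varepsilon\le\tfrac12\ \text{ and }\ c^2\le17L/d.$$

**States, actions and rewards.** The process repeats a cycle of stages $0,\dots,L+1$. The states are:

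- the initial state $s_0$, at stage $0$;
- lane states $(h,i)$, for $1\le h\le L$ and $i\in[m]$;
- gates $G_{h,i}$ and idle states $I_h$, for $1\le h\le L+1$ and $i\in[m]$.

Call $s_0$ and the lane states *active*. An action is a pair $(j,n)\in[m]\times[M]$, and $j$ is its *label*. Action $(i,1)$ earns reward one at the gates $G_{h,i}$. All other rewards are zero.

Put $\lambda_h=(2\gamma)^{-h}\le(2/3)^h$, and define
$$g(s_0,j)=\tfrac12,\qquad g((h,i),j)=\langle f_i,f_j\rangle\,\mathbf 1\{i\ne j\}.$$

**Transitions.** The MDP $\mathcal M_k$ has a secret label $k\in[m]$. At an active state $s$ of stage $h$, an action with label $j$ acts as follows.

- If $j\ne k$ and $h<L$, it leads to $(h+1,j)$ with probability $2g(s,j)$.
- If $j=k$ or $h=L$, it leads to $G_{h+1,k}$ with probability $\lambda_hg(s,j)\langle f_j,f_k\rangle$.

The remaining probability goes to $I_{h+1}$. Gates and idle states of stage $h\le L$ lead to $I_{h+1}$. States of stage $L+1$ lead to $s_0$.

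**Features.** The critic's feature vector has three blocks: the vector $\lambda_hg(s,j)f_j$ (zero at inactive states), the reward $r(s,a)$, and a one-hot encoding of the stage. Its dimension is $d$; redundant coordinates, if any, can be removed.

The actor's feature for an action with label $j$ is $f_j$, with one exception. At the gates $G_{h,i}$, the actions $(i,n)$ with $n\ge2$ receive $f_{i'}$ for a fixed $i'\ne i$. Neither feature map depends on $k$.

In $\mathcal M_k$, define the linear function
$$q(s,j)=\gamma\lambda_hg(s,j)\langle f_j,f_k\rangle$$
at active states, and $q=0$ elsewhere. Since $\lambda_h=2\gamma\lambda_{h+1}$, at active states we have
$$q(s,j)=2\gamma\,g(s,j)\,q((h+1,j),k)\qquad\text{for }j\ne k,\ h<L. \tag{6}$$

Let $U^\pi(s,a)$ be the expected discounted reward until the end of the current cycle. Then $Q^\pi-U^\pi$ depends only on the stage, so it is linear. Also
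$$J(\pi)=\Gamma\,U^\pi(s_0,\pi),\qquad \Gamma=\frac1{1-\gamma^{L+2}}\ge\max\Big\{1,\frac H{L+2}\Big\}. \tag{7}$$

**Proof of (a).** Fix $\pi=\pi_\theta$ and put $e_j=\exp\langle\theta,f_j\rangle$. Let $x$ be the probability that $\pi$ chooses a label other than $k$ at an active state. Let $y$ be the probability that it collects the reward at a gate $G_{h,k}$. Then
$$x\le\frac{\sum_{j\ne k}e_j}{e_k},\qquad y\le\frac{e_k}{M\sum_{j\ne k}e_j},\qquad\text{so}\quad xy\le\frac1M.$$

At inactive states, $U^\pi=r$. At active states, $0\le U^\pi\le y$, and $U^\pi(s,j)=y\,q(s,j)$ whenever $j=k$ or $h=L$.

In the remaining case, $U^\pi(s,j)=2\gamma g(s,j)\,U^\pi((h+1,j),\pi)$. The next label is $k$ with probability $1-x$, so the last factor is within $xy$ of $y\,q((h+1,j),k)$. By (6),
$$\|U^\pi-yq-r\|_\infty\le xy\le1/M. \tag{8}$$
Since $yq+r$ is linear, (a) follows.

**Proof of (b).** Let $\Pi=\{\pi_{tf_l}:l\in[m]\}$, with $t$ large. As $t\to\infty$, the policy $\pi_{tf_l}$ tends to a policy $\mu_l$ that uses only actions with actor feature $f_l$. It chooses label $l$ at active states, and it collects the reward at $G_{h,k}$ exactly when $l=k$.

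By (8) with $x\to0$ and $y\to1$, we have $U^{\mu_k}=q+r$. Hence $Q^{\mu_k}=\mathcal T^{\mu_k}Q^{\mu_k}$ is linear, and $J(\mu_k)=\gamma\Gamma/2\ge3\Gamma/8$.

Now let $l\ne k$, so that $J(\mu_l)=0$. At a lane state $s'=(h,j)$,
$$0\le U^{\mu_k}(s',\mu_l)=\gamma\lambda_hg(s',l)\langle f_l,f_k\rangle\le c^2.$$
At idle states and at the gates $G_{h,k}$, this quantity is zero. No transition enters any other gate, and $s_0$ is entered exactly from stage $L+1$. Thus $\mathcal T^{\mu_l}Q^{\mu_k}$ is within $c^2$ of $r$ plus a function of the stage. So $\operatorname{dist}(\mathcal T^{\mu_l}Q^{\mu_k})\le c^2$.

By continuity, one finite $t$ has the following property for all $k$. In $\mathcal M_k$, the policy $\widehat\pi=\pi_{tf_k}$ is best in $\Pi$, has $J(\widehat\pi)\ge\Gamma/3$, and has deviation bias at most $20L/d$.

**Proof of (c).** Let $\mathcal M_0$ have no secret label. It uses the first transition rule for all labels when $h<L$, and it moves to $I_{L+1}$ from stage $L$. No transition in $\mathcal M_0$ enters a gate.

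Draw $k$ uniformly. Run the learner, and then run one cycle of its output policy from $s_0$. This makes at most $n=(3/2)^L/100+L+1$ transitions from active states.

Couple the runs in $\mathcal M_k$ and $\mathcal M_0$. They can first differ only at an active state, in one of two ways.

- An action with label $k$ is used. The run in $\mathcal M_0$ is independent of $k$, so this has probability at most $n2^{-L}$.
- A transition from stage $L$ enters a gate. This has probability at most $n\lambda_L$.

For $L\ge20$, the total is at most $2n(2/3)^L\le1/25$. If the runs agree, the final cycle earns no reward. Otherwise it earns at most one. By (7), the average of $\mathbb EJ(\pi)$ over $k$ is at most $\Gamma/25$. Hence, for some $k$,
$$J(\widehat\pi)-\mathbb EJ(\pi)\ge\Gamma\Big(\frac13-\frac1{25}\Big)\ge\frac\Gamma4.$$
Together with (7), this proves (c). □
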